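\documentclass[smallcondensed]{svjour3}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{cite}
\smartqed
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\eps}{\varepsilon}
\newcommand{\gph}{{\rm gph}\,}
\newcommand{\ER}{\exists\R}
\newcommand{\AR}{\forall\R}
\newcommand{\AER}{\forall\exists\R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{{\rm(\theenumi)}}

\begin{document}

\title{The Complexity of H\"older Metric Subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The complexity of deciding H\"older metric subregularity of a polynomial constraint system is determined for every rational order in $(0,1]$ and every bound on the number of constraints.
There is a critical order: $1/4$ for one constraint, $1/3$ for any larger fixed number of constraints, and $1/2$ when their number is unrestricted.
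Above it, exact criteria are given and the problem is $\AR$-complete.
At and below it, the problem is $\AER$-complete, so that no criterion of the subdifferential slope or limiting coderivative type is both necessary and sufficient unless $\ER=\AR$.
For affine second-order cone complementarity systems, $\AER$-completeness holds at all these orders, including conventional metric subregularity.
\end{abstract}

\section{Introduction}

This article addresses two questions about H\"older metric subregularity of polynomial constraint systems: how hard the property is to verify, and for which orders it admits an exact criterion of the kind customary in variational analysis.

Let $q\in(0,1]$.
A mapping $F:\R^n\rightrightarrows\R^m$ is \emph{H\"older metrically subregular of order $q$} at $(\bx,\by)\in\gph F$ if, for some $\tau>0$,
\begin{equation}\label{HMS}
\tau d(x,F^{-1}(\by))\le (d(\by,F(x)))^q\quad\mbox{for all $x$ near }\bx.
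\end{equation}
We then say briefly that $F$ \emph{has order $q$}.
In that case, it also has all smaller positive orders.
Our main object is the \emph{polynomial system}
\begin{equation}\label{sys}
\Phi(x)\in K,\qquad K:=\{0\}^{m_1}\times\R_-^{m-m_1},
\end{equation}
where $\Phi:\R^n\to\R^m$ is polynomial.
It corresponds to $F(x)=\Phi(x)-K$ and $\by=0$.
With the solution set $S$ and the \emph{residual} $r(x):=d(\Phi(x),K)$, condition \eqref{HMS} becomes the error bound $\tau d(x,S)\le r(x)^q$.

Many sufficient conditions for \eqref{HMS} are known; cf. \cite{Iof00,Kum09,Gfr11,LiMor12,YeZho18,CuoKru22}.
Kruger \cite{Kru15} arranged the slope conditions in a hierarchy.
At its top is a nonlocal slope.
For mappings with closed graph, its positivity is necessary and sufficient \cite[Theorem~2]{Kru15}, but evaluating it requires a global search at each point.
Lower down are subdifferential slopes and a limiting outer $q$-coderivative.
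These are explicit, and give necessary conditions when $F$ is convex \cite[Proposition~9]{Kru15}.
The same article proposes to look at structured classes, semi-algebraic mappings among them, in the hope that the slopes become simple there.

For polynomial systems, much of the subsequent work concerns orders guaranteed by the degree and the dimension; cf. \cite{LiMorPha15,BasMoh24} and, in the convex case, \cite{YiLiPon26}.
Such orders are exponentially small in general and do not tell whether a given system has, say, order $1/2$.
We are not aware of an earlier determination of the complexity of this question.

The two levels of the hierarchy differ in logical form.
A nonlocal condition says that \emph{for every} infeasible point \emph{there is} a better one.
A subdifferential condition says that a degenerate sequence of points and multipliers \emph{does not exist}.
The next definition isolates the second form.

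\begin{definition}\label{D1}
A \emph{universal criterion} for order $q$ on a class of systems is a polynomial-time algorithm which assigns to each system and reference point a quantifier-free formula $\Theta(\tau,w)$ over the reals, such that the system has order $q$ if and only if no sequence $(\tau_i,w_i)$ with $\tau_i\downarrow0$ satisfies $\Theta$.
\end{definition}

The vector $w$ may contain polynomially many points, directions and multipliers, and $\Theta$ may involve derivatives of any fixed order.
For system \eqref{sys}, the coderivative $D^*F(x,y)(y^*)$ equals $\{\Phi'(x)^Ty^*\}$ if $y^*$ is normal to $K$ at $\Phi(x)-y$, and is empty otherwise.
Hence, the strict subdifferential slope and limiting outer coderivative conditions in \cite[Corollary~4]{Kru15} have the required form.
The issue is whether some refinement of them is exact.

Denote by $\ER$, $\AR$ and $\AER$ the classes of problems which are polynomial-time many-one reducible to the truth of sentences over the reals with the indicated blocks of quantifiers.
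They contain, and are the real analogues of, ${\rm NP}$, ${\rm coNP}$ and $\Pi_2^p$, respectively.
All three lie in ${\rm PSPACE}$, and a recent preprint \cite{Ope26} places them in the counting hierarchy.
Our main result, Theorem~\ref{T1}, gives the following classification for rational $q\in(0,1]$.

\begin{center}
\begin{tabular}{lcc}
\hline
Class of systems & $\AR$-complete & $\AER$-complete\\
\hline
one polynomial constraint & $q>1/4$ & $q\le1/4$\\
at most $m$ constraints, $m\ge2$ fixed & $q>1/3$ & $q\le1/3$\\
any number of constraints & $q>1/2$ & $q\le1/2$\\
affine second-order cone complementarity & -- & all $q$\\
\hline
\end{tabular}
\end{center}

The table is unconditional.
Under the unproved hypothesis $\ER\ne\AR$, it implies that a universal criterion exists exactly in the cases listed in the middle column.

The closest earlier results concern other problems.
Local minimality is tractable for cubic polynomials \cite{AhmZha22} and coNP-hard for quartic ones \cite{MurKab87}.
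Comparing the Hausdorff distance of two semi-algebraic sets with a given number is $\AER$-complete \cite{JunKleMil24,SchSte24}.
From the latter work we borrow the idea of rescaling a block of variables, so that a distance imitates a projection.
The difficulty here is different.
Equations encoding a \emph{true} sentence can be very singular, and their error bound can fail for reasons unrelated to the sentence.
We overcome this with a normal form in which the universal variable runs over a finite set and all equations are regular.
Its construction uses the critical point method \cite{BasPolRoy06} and a finiteness argument related to \cite{DruLew13}.

All norms are Euclidean (Frobenius for matrices), unless stated otherwise.
An input system has rational coefficients and a rational reference solution $\bx$.
Its polynomials are lists of monomials, with coefficients in binary and exponents in unary.
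In formulas, polynomials may be written as unexpanded terms.
The letters $C$ and $c$ denote positive constants which can change from line to line.
They can depend on the instance, and the reductions never compute them.
Basic facts about semi-algebraic sets can be found in \cite{BocCosRoy98}.

We rely on the following published results.

\begin{lemma}[Real complexity]\label{L1}
\begin{enumerate}
\item
{\rm\cite[Theorem~14.16]{BasPolRoy06}}
For every $\nu$, there is an integer $c_\nu$ such that a prenex formula of length $L\ge2$ with at most $\nu$ quantifier blocks is equivalent to a quantifier-free formula whose polynomials have integer coefficients, and degrees and coefficient bit sizes at most $2^{L^{c_\nu}}$.
\item
{\rm\cite{SchSte24}, cf. \cite{DCo21}}
Deciding the sentence
\begin{equation}\label{sent}
\forall u\in[-1,1]^k\ \ \exists v\in[-1,1]^l:\quad P(u,v)=0,
\end{equation}
where $P$ is an integer polynomial, is $\AER$-complete.
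Without the variables $u$, it is $\ER$-complete.
\item
{\rm\cite{EriHooMil24}}
A problem is in $\ER$ if its positive instances are exactly those having a real witness accepted by a fixed polynomial-time real RAM algorithm.
\item
{\rm\cite{Bar93}, cf. \cite{GriPas05}}
For a fixed number of real quadratic forms, the existence of a common nonzero real root can be decided with a number of arithmetic operations and comparisons polynomial in the number of variables.
\end{enumerate}
\end{lemma}

\begin{lemma}[Nonlocal slope criterion]\label{L2}
{\rm\cite[Theorem~1]{Kru15}}
Let $f:\R^n\to\R_+$ be continuous, $f(\bx)=0$ and $\gamma>0$.
Suppose that, for every $x$ near $\bx$ with $f(x)>0$, there is an $x'\ne x$ with $f(x)-f(x')\ge\gamma\|x-x'\|$.
Then $d(x,f^{-1}(0))\le Cf(x)$ near $\bx$.
\end{lemma}

A property of $\eps=(\eps_1,\ldots,\eps_p)$ is said to hold \emph{eventually} if it holds for all sufficiently small $\eps_1>0$, all sufficiently small $\eps_2>0$ (depending on $\eps_1$), and so on.
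The following device is standard; cf. \cite{Koi99,BurCuc09}.

\begin{lemma}[Small parameters]\label{L3}
\begin{enumerate}
\item
A semi-algebraic set of measure zero in $\R^p$ is eventually avoided.
\item
Let $\Psi(\eps)$ be a formula as in Lemma~\ref{L1}(i), and let $J:=L^{c_\nu}+L+1$.
Then $\Psi$ holds eventually if and only if it holds at the point $\eps^*$ with $\eps_i^*:=2^{-2^{iJ}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a nonzero real polynomial, select the monomials with the least exponent of $\eps_p$, among these the ones with the least exponent of $\eps_{p-1}$, and so on.
Call the remaining monomial leading.
By induction on $p$, the polynomial eventually has the sign of its leading coefficient.
This proves (i), since the set in question is annihilated by a nonzero polynomial.

For (ii), it suffices to show that each nonzero polynomial given by Lemma~\ref{L1}(i) has this sign at $\eps^*$.
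Put $D:=2^{L^{c_\nu}}$ and $\eps_0^*:=1/2$.
Take a monomial other than the leading one, and let $i$ be the last index at which their exponents differ.
Its ratio to the leading monomial at $\eps^*$ is at most $\eps_i^*(\eps_{i-1}^*)^{-D}\le2^{D-2^J}$.
There are at most $2^{DL}$ monomials, with integer coefficients bounded by $2^D$.
Since $D(L+2)<2^J$, the leading term dominates.
\qed\end{proof}

The coordinates of $\eps^*$ are obtained from $1/2$ by $pJ$ squarings.
The corresponding equations have a unique solution, so they can be added to either a universal or an existential block at polynomial cost.

Section~\ref{S2} contains the exact criteria and the upper complexity bounds.
The normal form is constructed in Section~\ref{S3} and converted into constraint systems in Section~\ref{S4}.
Section~\ref{S5} presents the classification and its consequences.

\section{Criteria above the critical orders}\label{S2}

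In this section, $\bx$ is a solution of the polynomial system \eqref{sys}.

\subsection{Any number of constraints}

For $q>1/2$, the local slope criterion is already exact.
The argument for convex mappings survives because the linearization error is negligible.
Let $R(x)$ be the difference between $\Phi(x)$ and its projection onto $K$, so that $r(x)=\|R(x)\|$.

\begin{proposition}\label{P1}
Let $q>1/2$.
System \eqref{sys} has order $q$ if and only if, for some $\tau>0$,
\begin{equation}\label{c1}
\|\Phi'(x)^TR(x)\|\ge\tau r(x)^{2-q}\quad\mbox{whenever }\|x-\bx\|\le\tau.
\end{equation}
\end{proposition}

\begin{proof}
Outside $S$, the function $r^q$ has gradient $qr^{q-2}(\Phi')^TR$.
Sufficiency follows from Lemma~\ref{L2}.
Conversely, let $x\notin S$ be near $\bx$, let $z$ be a nearest point of $S$, and suppose $d:=\|x-z\|\le Cr(x)^q$.
As $K$ is a convex cone, $\ip{R(x)}{\Phi(x)}=r(x)^2$ and $\ip{R(x)}{\Phi(z)}\le0$.
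Therefore,
$$
r(x)^2\le\ip{R(x)}{\Phi(x)-\Phi(z)}\le\|\Phi'(x)^TR(x)\|\,d+Cr(x)d^2.
$$
Since $2q>1$, the last term is at most $r(x)^2/2$ near $\bx$, and \eqref{c1} follows.
\qed\end{proof}

\subsection{A fixed number of constraints}

In this subsection and the next one, residuals are computed in the maximum norm.
This does not affect the orders.
Let $T^j_x(u)$ be the Taylor polynomial of degree $j$ of $u\mapsto\Phi(x+u)$ at $0$, and put $r^j_x(u):=d(T^j_x(u),K)$.

\begin{lemma}\label{L4}
Let $(j+1)q>1$.
\begin{enumerate}
\item
If the system has order $q$, there is a $\kappa>0$ such that every $x\notin S$ near $\bx$ admits a $u$ with $\|u\|\le\kappa r(x)^q$ and $r^j_x(u)\le r(x)/4$.
\item
Suppose there are $\kappa>0$ and $\theta\in(0,1)$ such that every $x\notin S$ near $\bx$ admits a $u$ with $\|u\|\le\kappa r(x)^q$ and $r^j_x(u)\le(1-\theta)r(x)$.
Then the system has order $q$.
\end{enumerate}
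\end{lemma}

\begin{proof}
For fixed $\kappa$ and $\|u\|\le\kappa r(x)^q$, we have
$$|r(x+u)-r_x^j(u)|\le C\|u\|^{j+1}=o(r(x))\quad\mbox{as }x\to\bx.$$
For (i), let $x+u$ be a nearest point of $S$.
In (ii), we obtain $r(x+u)\le(1-\theta/2)r(x)$ near $\bx$.
Thus $u\ne0$ and $r(x)^q-r(x+u)^q\ge c\|u\|$, and Lemma~\ref{L2} applies.
\qed\end{proof}

\begin{proposition}\label{P2}
Let $q>1/3$.
System \eqref{sys} has order $q$ if and only if, for some $\tau>0$ and every $x\notin S$ with $\|x-\bx\|\le\tau$, the following inequalities have a solution $u$:
\begin{equation}\label{c2}
\tau\|u\|\le r(x)^q,\qquad r_x^2(u)\le r(x)/2.
\end{equation}
If $m$ is fixed and $x$, $\tau$ and $r(x)^q$ are given, solvability of \eqref{c2} can be decided on a real RAM in polynomial time.
\end{proposition}

\begin{proof}
The equivalence comes from Lemma~\ref{L4}.
Conditions \eqref{c2} consist of a ball constraint $\|u\|\le\rho$ and at most $2m$ inequalities $p_i(u)\le0$ of degree at most two.
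Consider the quadratic forms
$$\|u\|^2+w_0^2-\rho^2t^2,\qquad t^2p_i(u/t)+w_i^2$$
in $(t,u,w)$.
A common root with $t=0$ is zero.
Hence, a nonzero common root exists exactly when \eqref{c2} is solvable.
Now apply Lemma~\ref{L1}(iv).
\qed\end{proof}

\subsection{One constraint}

A cubic model cannot be minimized over a ball so easily.
However, Lemma~\ref{L4} tolerates the loss of a constant factor, and at this price three variables suffice.
The next lemma can be viewed as a quantitative relative of the third-order optimality conditions in \cite{AhmZha22}.

\begin{lemma}\label{L5}
For every $n$, there is an $M>1$ with the following property.
Let $p$ be a polynomial of degree at most three on $\R^n$, with $p(0)=0$ and diagonal Hessian at $0$.
If $p(u)\ge-1/M$ for all $u$ with $\|u\|\le M$ and at most three nonzero coordinates, then $p\ge-1/2$ on the unit ball.
\end{lemma}

\begin{proof}
Call the vectors in the hypothesis admissible.
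Write $p=\ell+Q+H$, where $\ell$ is linear, $Q(u)=\sum\lambda_iu_i^2$ and $H$ is a cubic form.
Testing $\pm u$ gives $|(\ell+H)(u)|\le Q(u)+1/M$ for admissible $u$.
In particular, $\lambda_i\ge-M^{-3}$.
Put $\mu_i:=|\lambda_i|+M^{-3}$ and $G(u):=\sum\mu_iu_i^2$, and order the coordinates so that $\mu_1\le\ldots\le\mu_n$.
From $\frac34H(u)=(\ell+H)(u)-2(\ell+H)(u/2)$, we get, for admissible $u$,
\begin{equation}\label{lH}
|H(u)|\le2G(u)+4/M,\qquad|\ell(u)|\le3G(u)+5/M.
\end{equation}
The vector $(M\mu_i)^{-1/2}e_i$ is admissible, so $|\ell(e_i)|\le8(\mu_i/M)^{1/2}$.
Consequently, for all $u$,
$$|\ell(u)|\le8(nG(u)/M)^{1/2}\le G(u)/2+32n/M.$$

Write $H=\sum_{i\le j\le k}H_{ijk}u_iu_ju_k$ and fix $i\le j\le k$.
The vectors supported on $\{i,j,k\}$ with $|u_l|\le\frac M2(\mu_i/\mu_l)^{1/2}$ are admissible.
On this box, \eqref{lH} gives $|H|\le6M^2\mu_i$.
The coefficients of a cubic form in at most three variables are bounded by an absolute multiple of its maximum modulus on the unit cube.
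Rescaling the box, we obtain $|H_{ijk}|\le C_0(\mu_j\mu_k)^{1/2}/M$ with an absolute constant $C_0$.
Thus $|H(u)|\le C_0n^3G(u)/M$ on the unit ball.
On this ball, we also have $Q\ge G-3M^{-3}$, and so
$$p(u)\ge\Bigl(\frac12-\frac{C_0n^3}M\Bigr)G(u)-\frac{32n}M-\frac3{M^3}.$$
The right-hand side is at least $-1/2$ when $M$ is large.
\qed\end{proof}

\begin{proposition}\label{P3}
Let $m=1$ and $q>1/4$.
System \eqref{sys} has order $q$ if and only if there is a $\tau\in(0,1)$ with the following property.
For every $x\notin S$ with $\|x-\bx\|\le\tau$ and every orthonormal eigenbasis of $\nabla^2\Phi(x)$, some $u$ in the span of at most three basis vectors satisfies
\begin{equation}\label{c3}
\tau\|u\|\le r(x)^q,\qquad r_x^3(u)\le(1-\tau)r(x).
\end{equation}
\end{proposition}

\begin{proof}
Sufficiency follows from Lemma~\ref{L4}(ii).
For necessity, take $\kappa$ from Lemma~\ref{L4}(i), put $\rho:=\kappa r(x)^q$, and consider
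$$p(h):=T_x^3(\rho h)/\Phi(x)-1$$
in the given basis.
This polynomial takes a value not exceeding $-3/4$ on the unit ball.
By Lemma~\ref{L5}, $p(h)<-1/M$ for some $h$ with $\|h\|\le M$ and at most three nonzero coordinates.
Shortening $h$, we can assume that $p(h)=-1/M$.
Then $r_x^3(\rho h)=(1-1/M)r(x)$.
Thus $u=\rho h$ satisfies \eqref{c3} if $\tau\le\min\{1/M,1/(\kappa M)\}$.
\qed\end{proof}

\subsection{Upper bounds}

\begin{proposition}\label{P4}
Fix a rational $q\in(0,1]$.
\begin{enumerate}
\item
For mappings whose graph is given by a quantifier-free formula, deciding order $q$ at a rational point is in $\AER$.
\item
For polynomial systems, it is in $\AR$ if $q>1/2$, or if $m$ is bounded and $q>1/3$, or if $m=1$ and $q>1/4$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Property \eqref{HMS} holds if and only if the following holds for all small $\tau>0$: for all $(x,y)\in\gph F$ with $\|x-\bx\|\le\tau$, there is a $z\in F^{-1}(\by)$ with $\tau\|x-z\|\le\|y-\by\|^q$.
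Since $q$ is a fixed rational, this is a $\forall\exists$ formula in $\tau$ of polynomial length.
Lemma~\ref{L3} replaces $\tau$ by an explicit number.

(ii) The conditions in Propositions~\ref{P1}--\ref{P3} are also $\forall\exists$ formulas of polynomial length, and they persist when $\tau$ decreases.
So $\tau$ can again be replaced by a number computed by repeated squaring.
A witness of failure consists of $x$, the required norms and rational powers and, in the third case, an eigenbasis.
It can be checked in polynomial time on a real RAM.
This is immediate for \eqref{c1}, and is part of Proposition~\ref{P2} for \eqref{c2}.
For \eqref{c3}, one examines at most $n^3$ subspaces.
On each of them, the problem has at most three variables and degree at most three, and is decided by a fixed quantifier-free formula in its coefficients.
By Lemma~\ref{L1}(iii), failure of order $q$ is in $\ER$.
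\qed\end{proof}

\section{A regular normal form}\label{S3}

We first record how to pass to quadratic equations without losing regularity.

\begin{lemma}\label{L6}
Given a system of polynomial equations in unknowns $w$ with parameters $p$, one can compute in polynomial time an integer $\Lambda>0$ and a rational polynomial mapping $B(p,b)$ of degree at most two, with $\|b\|^2-1$ among its components, such that the following holds.
If $p$ and all the corresponding solutions $w$ have coordinates in $[-1,1]$, then these solutions are exactly the initial blocks of the vectors $\Lambda b$ with $B(p,b)=0$.
Injectivity and surjectivity of the Jacobian with respect to the unknowns are preserved at the solutions.
\end{lemma}

\begin{proof}
Clear denominators and introduce an unknown for each subterm, with an equation expressing it through its immediate subterms.
The original equations become linear.
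The new equations determine the new unknowns successively.
Their Jacobian in these unknowns is triangular with unit diagonal, and its Schur complement is the original Jacobian.
At a solution, a subterm of length $L$ has modulus at most $2^L$.
We can therefore compute an integer $\Lambda$ exceeding the norm of every extended solution $\tilde w$.
Add an unknown $w_0$ and the equation $\|\tilde w\|^2+w_0^2=\Lambda^2$.
Since $w_0\ne0$ at all solutions, both Jacobian properties survive.
Finally, set $b:=(\tilde w,w_0)/\Lambda$.
\qed\end{proof}

\begin{proposition}[Regular normal form]\label{P5}
From sentence \eqref{sent}, one can compute in polynomial time rational polynomial mappings $A(a)$ and $B(a,b)$ of degree at most two, where $a\in\R^\alpha$, $\alpha\ge2$, and $b\in\R^\beta$, with the following properties.
Put
$$Z:=\{a\mid A(a)=0\},\qquad W_a:=\{b\mid B(a,b)=0\}.$$
\begin{enumerate}
\item
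$\|a\|^2-1$ is a component of $A$, and $\|b\|^2-1$ is a component of $B$.
\item
$Z$ is finite and nonempty, and $A'(a)$ is injective for all $a\in Z$.
\item
The partial Jacobian $B'_b(a,b)$ is surjective for all $a\in Z$ and $b\in W_a$.
\item
Sentence \eqref{sent} is true if and only if $W_a\ne\emptyset$ for all $a\in Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
We can assume $k,l\ge1$.
Let $\T^l\subset\R^{2l}$ be the product of the circles $v_i^2+v_{l+i}^2=1$.
Its first $l$ coordinates fill $[-1,1]^l$, so we let $v$ range over $\T^l$.
Replace $P$ by the term $P^2\prod_i(1-u_i^2)$ and define
$$\varphi(u):=\min_{v\in\T^l}P(u,v),\qquad u\in[-1,1]^k.$$
This function is continuous and nonnegative, and vanishes on the boundary of the cube.
The sentence is true if and only if $\varphi\equiv0$.

\emph{Step 1: finitely many test points.}
Let $\mathcal M:=\T^k\times(\T^l)^{k+1}\times\mathbb S^k$, where $\mathbb S^k$ is the unit sphere of $\R^{k+1}$.
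For $w=(\tilde u,v^0,\ldots,v^k,\mu)\in\mathcal M$, let $u$ denote the first $k$ coordinates of $\tilde u$.
Given $\xi\in\R^k$, consider on $\mathcal M$ the equations
\begin{equation}\label{KKT}
\begin{gathered}
P(u,v^j)=P(u,v^0),\quad\nabla_\T P(u,v^j)=0\quad(j=0,\ldots,k),\\
\sum_{j=0}^k\mu_j^2\nabla_uP(u,v^j)=\xi.
\end{gathered}
\end{equation}
Here $\nabla_\T$ is the list of angular derivatives $v_i\partial/\partial v_{l+i}-v_{l+i}\partial/\partial v_i$.
Let $U_\xi$ be the set of values of $u$ at the solutions.

Suppose the sentence is false and $\xi$ is small.
Then a maximizer $u^*$ of $\varphi-\ip\xi\cdot$ over the cube satisfies $\varphi(u^*)>0$, and so it is an interior point.
By Danskin's formula, for every $h\in\R^k$,
$$\min_{v}\ip{\nabla_uP(u^*,v)}h=\varphi'(u^*;h)\le\ip\xi h,$$
where $v$ runs over the compact set of minimizers of $P(u^*,\cdot)$.
By separation, $\xi$ belongs to the convex hull of these gradients.
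Carath\'eodory's theorem now gives a solution of \eqref{KKT}.
Thus $u^*\in U_\xi$.

We claim that $U_\xi$ is finite for all $\xi$ outside a semi-algebraic null set.
Partition the set of pairs $(w,\xi)$ satisfying \eqref{KKT} into finitely many smooth semi-algebraic manifolds, on each of which the projection to $\xi$ has constant rank.
Discard the images of those with rank less than $k$.
Along a smooth curve in one of the remaining manifolds, the first line of \eqref{KKT} gives
$$\frac{d}{dt}P(u,v^0)=\ip{\nabla_uP(u,v^j)}{\dot u}\qquad(j=0,\ldots,k).$$
Averaging with the weights $\mu_j^2$ shows that this derivative equals $\ip\xi{\dot u}$.
Hence, $\psi:=P(u,v^0)-\ip\xi u$ satisfies $d\psi=-\ip u{d\xi}$ on the manifold.
Complete $\xi$ to a system of local coordinates.
Then $\psi$ depends only on $\xi$, and therefore so does $u=-\nabla\psi(\xi)$.
Thus $u$ is locally constant on each fibre of the projection.
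The fibres have finitely many connected components, which proves the claim.

\emph{Step 2: regular equations for the test points.}
Fix a small $\xi$ such that $U_\xi$ is finite.
Let $G_\xi(w)$ be the sum of squared residuals of \eqref{KKT}.
For all $\eta$ outside a semi-algebraic null set, $G_\xi-\ip\eta\cdot$ is a Morse function on $\mathcal M$ \cite[Section~1.7]{GuiPol74}.
Let system (I) consist of the sphere equations defining $\mathcal M$ and the equations
$$\Bigl(w_i\frac\partial{\partial w_j}-w_j\frac\partial{\partial w_i}\Bigr)\bigl(G_\xi(w)-\ip\eta w\bigr)=0$$
for all pairs of coordinates belonging to the same circle or sphere.
These vector fields span the tangent spaces of $\mathcal M$.
So the solutions of (I) are the critical points, and they form a nonempty finite set.
The Jacobian of (I) is injective at each of them: a vector in its kernel is tangent to $\mathcal M$ and lies in the kernel of the Hessian.

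If the sentence is false, choose a closed ball around $u^*$, contained in the cube, on which $\varphi>0$ and which contains no other point of $U_\xi$.
The function $G_\xi$ vanishes at a point of $\mathcal M$ above $u^*$, and has a positive minimum above the boundary of the ball.
For small $\eta$, the function $G_\xi-\ip\eta\cdot$ therefore has a local minimizer on $\mathcal M$ with $\varphi(u)>0$.
We conclude that, for small $\eta$ outside the null set, the sentence is true if and only if $\varphi(u)=0$ at all solutions of (I).

\emph{Step 3: regular equations for the witnesses.}
Given $\zeta\in(0,1)$, let system (II) in the unknowns $(v,z)\in\R^{2l}\times\R$ be
$$v\in\T^l,\qquad P(u,v)+z^2=\zeta.$$
Only finitely many $u$ come from (I).
For each of them, $P(u,v)+z^2$ has finitely many critical values on $\T^l\times\R$.
Hence, for all small $\zeta>0$ and all these $u$, the Jacobian of (II) is surjective at its solutions, and (II) is solvable exactly when $\varphi(u)=0$.
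Note that $|z|\le1$ at the solutions.

\emph{Step 4: fixing the parameters.}
By Lemma~\ref{L3}(i), the following assertions hold eventually in $(\xi,\eta,\zeta)$, taken in this order.
System (I) has an injective Jacobian at its solutions.
For each solution of (I), system (II) has a surjective Jacobian at its solutions.
The sentence is true if and only if (II) is solvable for each solution of (I).

A derivative of a term of length $L$ can be written with length $O(L^2)$.
So the conjunction of these assertions is a formula of polynomial length with a bounded number of quantifier blocks.
By Lemma~\ref{L3}(ii), it holds at an explicit point.
Append to (I) the squaring equations which produce that point, treating their variables as new unknowns.
This preserves injectivity.
Now apply Lemma~\ref{L6} to the enlarged system (I) to get $A$, and to (II), with parameters $(u,\zeta)$, to get $B$.
The parameters are linear functions of $a$, so $B$ has degree at most two in $(a,b)$.
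\qed\end{proof}

Introduce the homogeneous quadratic mappings
$$\hat A(t,y):=t^2A(y/t),\qquad\hat B(s,y',z):=s^2B(y'/s,z/s),$$
and the normalized residuals
$$\varrho_A(\omega):=\|\hat A(\omega)\|/\|\omega\|,\qquad\varrho_B(\omega):=\|\hat B(\omega)\|/\|\omega\|,$$
extended by zero at the origin.
A quadratic form divided by the norm has a bounded derivative away from the origin.
Hence, $\varrho_A$ and $\varrho_B$ are Lipschitz continuous.

\begin{lemma}\label{L7}
\begin{enumerate}
\item
$\min_{a\in Z}\|y-ta\|\le C\varrho_A(t,y)$ for all $(t,y)$.
\item
If sentence \eqref{sent} is true, there is a neighbourhood $\mathcal U$ of $Z$ in the unit sphere such that $W_a\ne\emptyset$ and
$$\min_{b\in W_a}\|z-sb\|\le C\varrho_B(s,sa,z)\quad\mbox{for all }a\in\mathcal U,\ s\in\R,\ z\in\R^\beta.$$
\item
If the sentence is false, there is an $a^*\in Z$ such that $W_a=\emptyset$ for all $a$ near $a^*$.
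\end{enumerate}
\end{lemma}

\begin{proof}
(i) Injectivity of $A'$ on $Z$ and compactness give $d(a,Z)\le C\|A(a)\|$ for $\|a\|\le2$.
If $\|y\|<2|t|$, apply this to $a=y/t$.
If $\|y\|\ge2|t|$, the component $\|y\|^2-t^2$ shows that $\varrho_A(t,y)\ge\|y\|/2$, while $\|y-ta\|\le2\|y\|$ for $a\in Z$.

(ii) By Proposition~\ref{P5}(iii) and the implicit function theorem, $W_a\ne\emptyset$ for $a$ near $Z$, and $d(b,W_a)\le C\|B(a,b)\|$ near each pair $(a_0,b_0)$ with $a_0\in Z$ and $b_0\in W_{a_0}$.
Near a pair with $a_0\in Z$ and $b_0\notin W_{a_0}$, the same estimate holds because its left-hand side is bounded and $\|B\|$ is bounded away from zero.
By compactness, it holds uniformly for $a$ near $Z$ and $\|b\|\le2$.
Now distinguish the cases $\|z\|<2|s|$ and $\|z\|\ge2|s|$ as in (i).

(iii) This follows from Proposition~\ref{P5}(iv) and compactness of the unit sphere, which contains every $W_a$.
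\qed\end{proof}

\section{Encoding sentences by constraint systems}\label{S4}

In the first two subsections, $A$ and $B$ are the mappings associated with sentence \eqref{sent} by Proposition~\ref{P5}.

\subsection{Quadratic equations and complementarity systems}

Let $\mathcal L:=\{(p,h)\mid p\ge\|h\|\}$ be a second-order cone and
$$\Omega:=\{(g,g')\in\mathcal L\times\mathcal L\mid\ip g{g'}=0\}.$$
An \emph{affine second-order cone complementarity system} has the form $\Phi(x)\in K$, where $\Phi$ is affine and $K$ is a product of sets $\Omega$ of various dimensions.
Its residual and orders are defined as for \eqref{sys}.

\begin{proposition}\label{P6}
From sentence \eqref{sent} and an integer $N\ge1$ written in unary, one can compute in polynomial time the following systems, each with a reference solution:
\begin{enumerate}
\item
a system of quadratic equations which has order $1/2$ if the sentence is true;
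\item
one quartic equation which has order $1/4$ if the sentence is true;
\item
an affine second-order cone complementarity system which has order $1$ if the sentence is true.
\end{enumerate}
If the sentence is false, none of them has order $2^{-N}$.
The first system has $N+n_0$ variables, where $n_0$ depends only on the sentence.
\end{proposition}

\begin{proof}
The unknowns are $x=(t,y,\sigma_1,\ldots,\sigma_N,s,y',z)$, and $\bx=0$.
Let $\Gamma(x)=0$ stand for the equations
$$\sigma_1=t^2,\qquad\sigma_{i+1}=\sigma_i^2\quad(1\le i<N),\qquad s=\sigma_Nt,\qquad y'=\sigma_Ny.$$
Denote by $S$ the solution set of
\begin{equation}\label{quad}
\hat A(t,y)=0,\qquad\hat B(s,y',z)=0,\qquad\Gamma(x)=0,
\end{equation}
and put $\varrho(x):=\varrho_A(t,y)+\varrho_B(s,y',z)+\|\Gamma(x)\|$ and $e:=2^N$.

Suppose the sentence is true and $x$ is near $0$.
By Lemma~\ref{L7}(i), there is an $a\in Z$ with $\|y-ta\|\le C\varrho(x)$.
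With $\tilde s:=t^{e+1}$, the components of $\Gamma$ then give
$$|\sigma_i-t^{2^i}|\le C\varrho(x),\qquad\|(s,y')-(\tilde s,\tilde sa)\|\le C\varrho(x).$$
By Lipschitz continuity, $\varrho_B(\tilde s,\tilde sa,z)\le C\varrho(x)$.
Lemma~\ref{L7}(ii) provides a $b\in W_a$ with $\|z-\tilde sb\|\le C\varrho(x)$.
The point $(t,ta,t^2,t^4,\ldots,t^e,\tilde s,\tilde sa,\tilde sb)$ belongs to $S$.
Hence,
\begin{equation}\label{yes}
d(x,S)\le C\varrho(x)\quad\mbox{for all $x$ near }0.
\end{equation}

Suppose the sentence is false, and take $a^*\in Z$ with $W_{a^*}=\emptyset$.
At a point of $S$, either $(t,y)=0$, or $t\ne0$ and $a:=y/t\in Z$.
In the second case, $s\ne0$ and $z/s\in W_a$, so that $a\ne a^*$.
For small $t>0$, let $x_t$ be the solution of $\Gamma(x)=0$ with first coordinate $t$, $y=ta^*$ and $z=0$.
Since $Z$ is finite,
\begin{equation}\label{no}
d(x_t,S)\ge ct,\qquad\varrho(x_t)\le Ct^{e+1}.
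\end{equation}

(i) We have $\|\hat A(\omega)\|\le C\|\omega\|^2$, and hence $\varrho_A^2\le C\|\hat A\|$.
The same holds for $B$.
Thus the residual $r$ of \eqref{quad} satisfies $c\varrho^2\le r\le C\varrho$ near $0$.
Both assertions about this system follow from \eqref{yes} and \eqref{no}.

(ii) Use the single equation $r^2=0$.

(iii) We first express the equation $p=\|h\|$ by the affine complementarity constraint $((p,h),(p,-h))\in\Omega$.
The distance from this pair to $\Omega$ is comparable with $\bigl|p-\|h\|\bigr|$.
The upper bound is obtained by replacing $p$ with $\|h\|$.
For the lower bound, note that at least one member of every pair in $\Omega$ lies on the boundary of $\mathcal L$.

Next, we replace each scalar equation in \eqref{quad} by an equation $\|M_i(x)\|=\|M_i'(x)\|$ with affine $M_i$ and $M_i'$.
Let $g(\omega)$ be a component of $\hat A$ or $\hat B$, where $\omega=(t,y)$ or $\omega=(s,y',z)$, respectively.
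Apply the identity
$$\gamma\omega_j\omega_k=\bigl((\gamma\omega_j+\omega_k)/2\bigr)^2-\bigl((\gamma\omega_j-\omega_k)/2\bigr)^2$$
to its monomials, and add and subtract $\|\omega\|^2$.
This gives $g=\|M_i\|^2-\|M_i'\|^2$, where $M_i$ and $M_i'$ are injective rational linear functions of $\omega$.
Therefore, $\bigl|\|M_i\|-\|M_i'\|\bigr|$ is comparable with $|g(\omega)|/\|\omega\|$.
A component of $\Gamma$ has the form $w_1-w_2w_3$, with coordinates $w_1,w_2,w_3$ of $x$.
For it, take $M_i=(w_1+1,w_2-w_3)$ and $M_i'=(w_1-1,w_2+w_3)$.
Then $\bigl|\|M_i\|-\|M_i'\|\bigr|$ is comparable with $|w_1-w_2w_3|$ near $0$.

Finally, introduce unknowns $p_i$ and impose $p_i=\|M_i(x)\|$ and $p_i=\|M_i'(x)\|$ by complementarity constraints.
The reference values of $p_i$ are $0$ or $1$.
Near the reference point, the residual is comparable with
$$\varrho(x)+\sum_i\bigl|p_i-\|M_i(x)\|\bigr|.$$
The solution set is the graph over $S$ of the Lipschitz mapping $x\mapsto(\|M_i(x)\|)_i$.
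So \eqref{yes} gives order $1$, while \eqref{no} excludes all orders greater than $1/(e+1)$.
\qed\end{proof}

\subsection{Two inequalities}

Summing squares halves the order.
To reach $1/3$ with only two constraints, we enforce the quadratic equations by maximizing a cubic form over a ball, in the spirit of Nesterov \cite{Nes03}.
Put
$$V(\omega):=\sqrt3\,\omega\omega^T/\|\omega\|,\qquad V(0):=0.$$
This mapping is Lipschitz continuous.

\begin{lemma}\label{L8}
Let $\omega$ be a vector, $Y$ a square matrix of the same dimension, and let $\rho\ge0$ satisfy $27\rho^2=\|Y\|^2+6\|\omega\|^2$.
Then
$$9\rho^3-\ip{Y\omega}\omega\ge c\|Y-V(\omega)\|^3.$$
\end{lemma}

\begin{proof}
By homogeneity, we can assume $\rho=1$.
Put $\eta:=\|Y\|\le\sqrt{27}$, so that $\|\omega\|^2=(27-\eta^2)/6$.
The left-hand side is $\Delta=\Delta_1+\Delta_2$, where
$$\Delta_1:=9-\eta\|\omega\|^2=\frac{(\eta-3)^2(\eta+6)}6,\qquad\Delta_2:=\eta\|\omega\|^2-\ip{Y\omega}\omega\ge0.$$
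Hence, $|\eta-3|\le\sqrt\Delta$ and $\bigl|\|\omega\|^2-3\bigr|\le C\sqrt\Delta$.
It follows that
\begin{gather*}
\|Y-\omega\omega^T\|^2=(\eta-\|\omega\|^2)^2+2\Delta_2\le C\Delta,\\
\|\omega\omega^T-V(\omega)\|=\|\omega\|\,\bigl|\|\omega\|-\sqrt3\bigr|\le C\sqrt\Delta.
\end{gather*}
Thus $\|Y-V(\omega)\|^2\le C\Delta$.
It remains to note that $\|Y-V(\omega)\|$ is bounded.
\qed\end{proof}

The ball and the cubic use up both constraints, and none is left for $A(a)=0$.
Instead, we arrange for the cubic constraint to be redundant unless $a$ is close to $Z$.

\begin{proposition}\label{P7}
Fix an integer $j\ge0$.
From sentence \eqref{sent}, one can compute in polynomial time a system of two polynomial inequalities which, at the origin, has order $1/3$ if the sentence is true, and has no order greater than $1/(3j+18)$ if it is false.
\end{proposition}

\begin{proof}
For $x\in\R^\alpha$, put $Q(x):=2x_1x-\|x\|^2e_1$.
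Then $\|Q(x)\|=\|x\|^2$.
The mapping $a(x):=Q(x)/\|x\|^2$ takes $\R^\alpha\setminus\{0\}$ onto the unit sphere.
Indeed, $a(e_2)=-e_1$, and $a(a_0+e_1)=a_0$ for every other unit vector $a_0$.
Define the polynomials
$$\sigma(x):=\|x\|^{2j}\bigl(\|x\|^{10}-\|\hat A(\|x\|^2,Q(x))\|^2\bigr),\qquad s:=\sigma(x)\|x\|^2,$$
and let $\omega:=(s,\sigma(x)Q(x),z)$ with $z\in\R^\beta$.
We always have $\|\omega\|^2=2s^2+\|z\|^2$.
For $x\ne0$,
\begin{equation}\label{s}
\omega=(s,sa(x),z),\qquad s=\|x\|^{2j+10}\bigl(\|x\|^2-\|A(a(x))\|^2\bigr).
\end{equation}
Write $\hat B(h)=\mathcal B(hh^T)$ with a rational linear mapping $\mathcal B$.
Let $Y$ range over $\ker\mathcal B$, using coordinates in a rational basis.
The system, in the unknowns $(x,z,Y)$, is
\begin{equation}\label{two}
\|Y\|^2+6\|z\|^2-15s^2\le0,\qquad9s^3-\ip{Y\omega}\omega\le0.
\end{equation}
Its degree depends only on $j$, so it can be expanded in polynomial time.
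With $\rho$ as in Lemma~\ref{L8}, the first left-hand side equals $27(\rho^2-s^2)$.
Let $r$ be the residual of \eqref{two} at a point near the origin.

\emph{Case $s\le0$.}
Lemma~\ref{L8}, applied to $-Y$, gives $-\ip{Y\omega}\omega\le9\rho^3$.
Hence, the first inequality in \eqref{two} implies the second one.
Keeping $x$ fixed and shrinking $(z,Y)$ radially, we reach a solution within distance $Cr^{1/2}$.

\emph{Case $s>0$.}
Since $\rho^2-s^2\le r$, we have $\rho^3-s^3\le Cr$.
Therefore, $9\rho^3-\ip{Y\omega}\omega\le Cr$.
Lemma~\ref{L8} and the equality $\mathcal BY=0$ yield
\begin{equation}\label{YV}
\|Y-V(\omega)\|\le Cr^{1/3},\qquad\varrho_B(\omega)=\|\mathcal BV(\omega)\|/\sqrt3\le Cr^{1/3}.
\end{equation}
Moreover, \eqref{s} gives $\|A(a(x))\|<\|x\|$.
Thus $a(x)$ lies in any prescribed neighbourhood of $Z$ once $x$ is small enough.

Suppose the sentence is true.
Only the case $s>0$ remains to be treated.
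By Lemma~\ref{L7}(ii) and \eqref{YV}, there is a $b\in W_{a(x)}$ with $\|z-sb\|\le Cr^{1/3}$.
Put $\tilde\omega:=s(1,a(x),b)$ and $\tilde Y:=V(\tilde\omega)$.
Then
$$\mathcal B\tilde Y=0,\qquad\|\tilde Y\|=3s,\qquad\ip{\tilde Y\tilde\omega}{\tilde\omega}=9s^3.$$
So $(x,sb,\tilde Y)$ satisfies \eqref{two} with equalities.
By \eqref{YV} and Lipschitz continuity of $V$, we also have $\|Y-\tilde Y\|\le Cr^{1/3}$.
The system has order $1/3$.

Suppose the sentence is false.
Take $a^*$ from Lemma~\ref{L7}(iii) and a unit vector $x^*$ with $a(x^*)=a^*$.
At $(tx^*,0,0)$ with small $t>0$, we have $s=t^{2j+12}$ and $r=9t^{6j+36}$.
Let $\|x-tx^*\|\le\delta t^2$, where $\delta\in(0,1)$.
Then $\|a(x)-a^*\|\le C\delta t$.
If $\delta$ is a sufficiently small constant, this implies $\|A(a(x))\|<\|x\|$, that is, $s>0$.
It also implies $W_{a(x)}=\emptyset$.
A solution of \eqref{two} with this $x$ would satisfy $\hat B(\omega)=0$ by \eqref{YV}, and then $z/s\in W_{a(x)}$.
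So there is no such solution.
The distance from $(tx^*,0,0)$ to the solution set is at least $\delta t^2$, and order $q$ requires $(6j+36)q\le2$.
\qed\end{proof}

\subsection{One inequality}

\begin{proposition}\label{P8}
For every fixed $q\in(0,1]$, deciding whether one polynomial inequality has order $q$ is $\AR$-hard.
\end{proposition}

\begin{proof}
Take a sentence \eqref{sent} without variables $u$.
Apply Lemma~\ref{L6} to the system $v\in\T^l$, $P(v)=0$, and let $B(b)$ be the resulting mapping.
Its homogenization $\hat B(s,z)$ has the component $\|z\|^2-s^2$.
So $\hat B$ has a nonzero root if and only if the sentence is true.
Fix an integer $j\ge0$ with $1/(j+3)<q$, and consider at the origin the inequality
$$f(s,z):=s^{2j}\bigl(s^6-\|\hat B(s,z)\|^2\bigr)\le0.$$
If the sentence is false, then $\|\hat B(s,z)\|^2\ge c\|(s,z)\|^4$.
All points near the origin are feasible, and order $q$ holds.
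If $B(b)=0$, then $f(t,tb)=t^{2j+6}$.
On the ball of radius $\delta t^2$ around $(t,tb)$, we have $s\ge t/2$ and $\|\hat B\|\le C\delta t^3$ for small $t>0$.
For a small constant $\delta$, this ball is infeasible, and order $q$ fails.
\qed\end{proof}

\section{Complexity of H\"older metric subregularity}\label{S5}

Let $\mathcal P_m$ be the class of polynomial systems with at most $m$ constraints, where $m=\infty$ means no restriction.
Define the critical orders
$$q_1:=1/4,\qquad q_m:=1/3\quad(2\le m<\infty),\qquad q_\infty:=1/2.$$

\begin{theorem}\label{T1}
Fix a rational $q\in(0,1]$ and an $m\in\{1,2,\ldots,\infty\}$.
Deciding H\"older metric subregularity of order $q$ is
\begin{enumerate}
\item
$\AR$-complete on $\mathcal P_m$ if $q>q_m$;
\item
$\AER$-complete on $\mathcal P_m$ if $q\le q_m$;
\item
$\AER$-complete for affine second-order cone complementarity systems, and for semi-algebraic mappings with graph given by a quantifier-free formula.
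\end{enumerate}
In {\rm(ii)}, hardness holds already for one quartic equation if $m=1$, for two inequalities if $2\le m<\infty$, and for quadratic equations if $m=\infty$.
\end{theorem}

\begin{proof}
All the upper bounds are in Proposition~\ref{P4}.
Hardness in (i) is Proposition~\ref{P8}.
For (ii) with $2\le m<\infty$, use Proposition~\ref{P7} with $1/(3j+18)<q$.
For the remaining cases of (ii) and for (iii), use Proposition~\ref{P6} with $2^{-N}\le q$.
In each of these cases, the constructed system has order $q$ if and only if sentence \eqref{sent} is true.
Lemma~\ref{L1}(ii) completes the proof.
\qed\end{proof}

\begin{corollary}[Qualitative criteria]\label{C1}
Let $q\in(0,1]$ be rational.
A universal criterion for order $q$ on $\mathcal P_m$ exists if $q>q_m$.
Unless $\ER=\AR$, none exists if $q\le q_m$, and none exists for affine second-order cone complementarity systems, even for $q=1$.
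\end{corollary}

\begin{proof}
The condition in Definition~\ref{D1} says that $\forall w\,\neg\Theta(\tau,w)$ holds eventually in $\tau$.
By Lemma~\ref{L3}, a universal criterion places the problem in $\AR$.
Conversely, membership in $\AR$ gives a criterion in which $\tau$ does not occur.
In the cases (ii) and (iii) of Theorem~\ref{T1}, such membership implies $\ER\subset\AER\subset\AR$.
Passing to complements gives $\AR\subset\ER$.
\qed\end{proof}

Every system of quadratic equations in $n$ variables has an order $2^{-O(n)}$ \cite{LiMorPha15}.
It is hard even to tell this extreme from order $1/2$.

\begin{corollary}[Quantitative estimates]\label{C2}
Fix an $\eps\in(0,1)$.
It is $\AER$-hard to distinguish systems of quadratic equations in $n$ variables which have order $1/2$ from those which do not have order $2^{-(1-\eps)n}$.
\end{corollary}

\begin{proof}
In Proposition~\ref{P6}(i), take $N=\lceil1/\eps\rceil n_0$.
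Then $N\ge(1-\eps)n$.
\qed\end{proof}

\begin{remark}
Corollary~\ref{C1} is a worst-case statement about criteria of polynomial size.
It does not exclude exponentially long criteria, which quantifier elimination provides.
Nor does it exclude criteria with an alternation of quantifiers.
Rather, it shows that the alternation present in the nonlocal slope criterion of \cite{Kru15} cannot be removed at or below the critical order, unless $\ER=\AR$.
\end{remark}

\begin{remark}
For polynomial \emph{equations} and $q>1/2$, the problem does not depend on $q$ and belongs to $\ER\cap\AR$.
To see this, let $\Phi_0$ be a maximal collection of components of $\Phi$ with independent gradients at $\bx$.
Choose a rational matrix $E$ such that $x\mapsto(\Phi_0(x),E(x-\bx))$ is a local diffeomorphism.
Let $x(\xi)$ be the preimage of $(0,\xi)$, and put $G(\xi):=\Phi(x(\xi))$.
This mapping is analytic, with $G(0)=0$ and $G'(0)=0$.
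If $G\equiv0$, the system has order $1$.
Otherwise, take a direction $h$ on which the lowest homogeneous part of $G$ is nonzero.
Then $d(x(th),S)\ge ct$ and $r(x(th))\le Ct^2$, so no order exceeds $1/2$.
Finally, by Lemma~\ref{L3}(i), $G\equiv0$ if and only if the formula
$$\exists x:\quad\|x-\bx\|\le\delta,\quad\Phi(x)=0,\quad E(x-\bx)=\xi$$
holds eventually in $(\delta,\xi)$.
Lemma~\ref{L3}(ii) gives membership in $\ER$, and Proposition~\ref{P4} gives membership in $\AR$.
\end{remark}

The mechanism behind the hardness results can be seen in a small example.

\begin{example}
Given positive integers $k_1,\ldots,k_n$, consider at the origin the system
$$z_i^2=t^4\quad(i=1,\ldots,n),\qquad\ip kz=0.$$
Suppose that $\ip kb=0$ for some $b\in\{-1,1\}^n$.
At a point with small residual $r$, we have $z=t^2b'+O(r^{1/2})$ for a sign vector $b'$.
If $\ip k{b'}=0$, then $(t,t^2b')$ is a solution.
Otherwise, $t^2\le|\ip k{t^2b'}|=O(r^{1/2})$, and the solution $(t,t^2b)$ is within distance $O(r^{1/2})$.
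So the system has order $1/2$.
If no such $b$ exists, then $S=\{0\}$, and the points $(t,0)$ exclude all orders greater than $1/4$.

In both cases, the gradient of $r^{1/2}$ at $(t,0)$ has norm $2n^{1/4}|t|$, and $r(t,0)^{1/2}/|t|\to0$.
Thus the strict and the modified strict outer slopes of $r^{1/2}$, in the sense of \cite{Kru15}, vanish whether or not the error bound holds.
Positivity of the nonlocal slope, in contrast, is equivalent to solvability of the partition problem for $k$.

If $z_i^2=t^4$ is replaced by $0\le t^2-z_i\perp t^2+z_i\ge0$, the residual of this constraint becomes comparable with $\bigl||z_i|-t^2\bigr|$.
The same argument shows that the new system has order $1$ exactly when a partition exists.
Hence, conventional metric subregularity is NP-hard for ordinary complementarity constraints with quadratic data.
\end{example}

\end{document}
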